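# PATHWISE OPTIMALITY IN THE FELDMAN BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Feldman bandit, one of $m$ arms wins with probability $\alpha$ and the rest with probability $\beta$. Nouiehed and Ross conjectured that the myopic policy stochastically maximizes the number $T_n$ of wins in $n$ games, and Chen, Lin and Zhang proved this for two arms. We prove stronger statements about the whole path $(T_n)$. For all $m,\alpha,\beta$ and all targets $k_1,k_2,\ldots$, the myopic policy maximizes $\mathbb P(T_n\ge k_n\text{ for all }n)$. With $u=\max(\alpha,\beta)$ and $v=\min(\alpha,\beta)$, it can be coupled, for every prior, so as never to fall behind any other policy if and only if $v=0$, or $u=1$, or $u(1-u)^d=v(1-v)^d$ for a positive integer $d$. For Poisson arms in continuous time, such a coupling exists for all positive rates.

*Keywords:* Multi-armed bandit; myopic policy; ruin probability; upper orthant order; coupling

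2020 Mathematics Subject Classification: Primary 62L05; Secondary 60E15, 90C40

## 1. Introduction

A player pulls one of $m\ge2$ arms in each of a sequence of games. One arm wins with probability $\alpha$ and each of the others with probability $\beta$. The player knows the numbers $\alpha\ne\beta$, but has only a prior probability $q_i$ that arm $i$ is the $\alpha$ arm. Put $u=\max(\alpha,\beta)$ and $v=\min(\alpha,\beta)$. An arm is *good* if it wins with probability $u$, and *bad* otherwise. Let $T_n$ count the wins in the first $n$ games. The *myopic* policy $\pi$ always pulls an arm that is currently most likely to be good. Competing policies may use the whole history and may randomize.

That $\pi$ maximizes $\mathbb E[T_n]$ is due to Feldman [1] for $m=2$ and to Rodman [2] in general. Nouiehed and Ross [3] conjectured that it maximizes $\mathbb P(T_n\ge k)$ for all $k$ and $n$. They proved this for $k=1$, for $k=n$, and, when $m=2$, for $k=n-1$. Chen, Lin and Zhang [4] settled the two-armed case, as part of a theorem on general rewards and general utilities of the final total. All these results concern a single time. Berry and Fristedt [5] studied a path-dependent criterion with two arms, namely reaching a goal before ruin. They found that $\pi$ is optimal when $v=0$ or $u+v=1$, but not in general.

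In Section 2 we show that, for all $m,\alpha,\beta$, all priors, and all targets $k_1,k_2,\ldots$, the policy $\pi$ maximizes

$$\mathbb P(T_n\ge k_n\text{ for all }n).\tag{1.1}$$

Thus it minimizes the probability of ruin for every moving boundary. The conjecture, for any $m$, is the case of one nonzero target. The result also holds for real rewards with a monotone likelihood ratio, and for a family of priors allowing any number of good arms.

In Section 3 we ask when $\pi$ can be coupled with any other policy so as to have at least as many wins at all times. We prove that this is possible for every prior exactly when

$$v=0,\quad\text{or}\quad u=1,\quad\text{or}\quad u(1-u)^d=v(1-v)^d\ \text{ for some integer }d\ge1.\tag{1.2}$$

In Section 4 we show that Poisson arms in continuous time need no such condition. Section 5 contains some closing comments.

The interchange of the first two pulls comes from [1]. The device of varying one unnormalized prior weight comes from [2] and is also used in [4]. In those papers the interchange costs nothing, because the payoff ignores the order of the results. Here it leaves a remainder, and the main task is to determine its sign.

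## 2. Maximizing the probability of meeting every target

We work in the following *weighted model*. A bad arm gives independent rewards with law $G$ on a Borel set $\mathcal X\subseteq\mathbb R$. A good arm gives independent rewards with law $\ell(x)G(dx)$, where $\ell:\mathcal X\to[0,\infty)$ is nondecreasing. Now $T_n$ is the sum of the first $n$ rewards. The set $S$ of good arms has prior

$$\mathbb P(S=C)=\frac{c_{|C|}\prod_{i\in C}w_i}{Z(w)},\qquad Z(w)=\sum_{C\subseteq\{1,\ldots,m\}}c_{|C|}\prod_{i\in C}w_i,\tag{2.1}$$

where the constants $c_k$ and the *weights* $w_i$ are nonnegative and $Z(w)>0$.

The Feldman model has this form when $v>0$ and all $q_i>0$, with $\ell(1)=u/v$ and $\ell(0)=(1-u)/(1-v)$. If $\alpha>\beta$, take $w_i=q_i$ and let $c_1=1$ be the only nonzero constant. If $\alpha<\beta$, take $w_i=1/q_i$ and let $c_{m-1}=1$ be the only nonzero constant. Taking all $c_k=1$ gives independent arms.

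By Bayes' rule, a reward $x$ from arm $i$ multiplies $w_i$ by $\ell(x)$. Also, for $i\ne j$,

$$\mathbb P(i\in S)-\mathbb P(j\in S)=\frac{w_i-w_j}{Z(w)}\sum_{C:\ i,j\notin C}c_{|C|+1}\prod_{k\in C}w_k.\tag{2.2}$$

So a *greedy* policy, meaning one that always pulls an arm of largest weight, is myopic. For a bounded Borel function $\Phi$ on $\mathcal X^n$, we write $\mathbb E[\Phi]$ for its expected value at the first $n$ rewards. The first lemma deals with ties and with boundary values of the parameters.

**Lemma 2.1.** *(i) In either model, all myopic policies give the reward sequence the same law.*

*(ii) Fix $m$ and a function $\Phi$ on $\{0,1\}^n$. If $\pi$ maximizes $\mathbb E[\Phi]$ along a sequence of Feldman models whose parameters converge to $(\alpha,\beta,q)$, with $\alpha\ne\beta$, then it does so in the limiting model.*

*Proof.* (i) If arms $i$ and $j$ are equally likely to be good, then exchanging them preserves the law of $S$. This is clear in the Feldman model. In the weighted model, (2.2) shows that either $w_i=w_j$ or every set containing exactly one of $i,j$ has probability zero.

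Hence any two myopic first moves give the first reward the same law and, given that reward, lead to posteriors that agree up to relabelling the arms. By induction on $n$, the law of the first $n$ rewards under a myopic policy depends only on the prior up to relabelling.

(ii) There are finitely many deterministic policies for $n$ games, so one of them is myopic along a subsequence. Expected payoffs are continuous in the parameters, so this policy is optimal in the limit. Posteriors converge at every history of positive limiting probability, so it is also myopic in the limit. Now apply (i). □

By conditioning on its randomization, we may take a competing policy $\sigma$ to be deterministic. We regard it as a fixed function of the past rewards, which does not change when $w$ is varied. Let $w^\sigma(\mathbf x)$ be the weight vector after $\sigma$ has received the rewards $\mathbf x=(x_1,\ldots,x_n)$. Given $S=C$, the density of the rewards with respect to $G^n$ is the product of $\ell(x_k)$ over the games $k$ in which $\sigma$ pulls an arm in $C$. Therefore

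$$J_\sigma^\Phi(w):=\int\Phi(\mathbf x)\,Z(w^\sigma(\mathbf x))\,G^n(d\mathbf x)=Z(w)\,\mathbb E_\sigma[\Phi].\tag{2.3}$$

The integral is also defined when $Z(w)=0$, and it then vanishes.

Single out an arm $j$. The *state* is $s=(t,z)$, where $t=w_j$ and $z=(z_1,\ldots,z_{m-1})$ lists the other weights in nonincreasing order. Let

$$\zeta(s)=\zeta(z)=Z(0,z_1,\ldots,z_{m-1}).$$

The polynomial on the right is symmetric, and it is affine and nondecreasing in each $z_k$. For $h\ge0$, let $z[h]$ be obtained by multiplying $z_1$ by $h$ and sorting again. Define

$$M_h(t,z)=\begin{cases}(t,z[h])&\text{if }t\le z_1,\\ (ht,z)&\text{if }t>z_1.\end{cases}$$

Under greedy play with ties broken against $j$, a reward $x$ moves the state from $s$ to $M_{\ell(x)}s$. Put

$$U^\Phi(s)=\int\Phi(\mathbf x)\,\zeta\big(M_{\ell(x_n)}\cdots M_{\ell(x_1)}s\big)\,G^n(d\mathbf x).\tag{2.4}$$

This is the part of (2.3), for that greedy policy, which is earned on the event that arm $j$ is bad. It is linear in $\Phi$, and $|U^\Phi|\le\zeta\sup|\Phi|$. When $n=0$, $\Phi$ is a constant and $U^\Phi=\Phi\zeta$.

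Write $\Phi_x=\Phi(x,\cdot)$ and $\Phi_{xy}=\Phi(x,y,\cdot)$. For $n\ge1$, let

$$A^\Phi(t,z)=\int U^{\Phi_x}(t,z[\ell(x)])\,G(dx),\qquad B^\Phi(t,z)=\int U^{\Phi_x}(\ell(x)t,z)\,G(dx).$$

These are the analogues of $U^\Phi$ when the first pull is forced to be, respectively, the heaviest arm other than $j$, and arm $j$. In particular,

$$U^\Phi=A^\Phi\ \text{ on }\{t\le z_1\},\qquad U^\Phi=B^\Phi\ \text{ on }\{t>z_1\}.\tag{2.5}$$

Call a class of bounded Borel functions, each of finitely many rewards, *hereditary* if it contains every $\Phi_x$ whenever it contains $\Phi$.

**Lemma 2.2.** *Let $\mathcal C$ be hereditary. Suppose that $A^\Phi\ge B^\Phi$ in every state, for every $\Phi\in\mathcal C$ with $n\ge1$ arguments. Then $\pi$ maximizes $\mathbb E[\Phi]$ for every $\Phi\in\mathcal C$.*

*Proof.* We show by induction on $n$ that greedy policies maximize $J^\Phi_\sigma(w)$ for all $w$. The case $n=0$ is trivial. For $n\ge1$, the induction hypothesis shows that greedy continuation is optimal after any first pull. It remains to compare first pulls.

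Fix $j$ and all weights other than $t=w_j$, and let $i\ne j$ be an arm of weight $z_1$. Let $Q_k(t)$ be the maximum of $J^\Phi_\sigma$ over policies starting with arm $k$. We must show that $Q_i(t)\ge Q_j(t)$ for $0\le t\le z_1$.

For a fixed $\sigma$ we have $J^\Phi_\sigma=a_\sigma+tb_\sigma$, where $a_\sigma$ is the part earned when $j$ is bad. The maximum defining $Q_k(t)$ is attained by continuing greedily with ties broken against $j$. For that policy, $a_\sigma=A^\Phi(t,z)$ if $k=i$, and $a_\sigma=B^\Phi(t,z)$ if $k=j$. This settles the case $t=0$.

Now let $z_1>0$. For $r>0$, define

$$H_k(r)=rQ_k(1/r)=\max_{\sigma\text{ starting with }k}\,(ra_\sigma+b_\sigma).$$

These functions are finite and convex. At $r$, the function $H_i$ has the subgradient $A^\Phi(1/r,z)$ and $H_j$ has the subgradient $B^\Phi(1/r,z)$. Thus $H_i-H_j$ is locally absolutely continuous and has a nonnegative derivative almost everywhere. It vanishes at $r=1/z_1$, where arms $i$ and $j$ are interchangeable. Hence it is nonnegative for $r\ge1/z_1$, as required. □

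**Lemma 2.3.** *We have $A^\Phi\ge B^\Phi$ in every state in each of the following cases.*

*(a) $n=1$ and $\Phi$ is nondecreasing.*

*(b) $n\ge2$, $A^{\Phi_x}\ge B^{\Phi_x}$ for every $x$, and, for all $x>y$ and all $(t,z)$, the function $\Psi=\Phi_{xy}-\Phi_{yx}$ satisfies*

$$U^\Psi(\ell(y)t,\,z[\ell(x)])\ \ge\ U^\Psi(\ell(x)t,\,z[\ell(y)]).\tag{2.6}$$

*Proof.* (a) We have $\zeta(z[h])-\zeta(z)=\kappa(h-1)$, where $\kappa\ge0$ depends only on $z$. So $A^\Phi-B^\Phi=\kappa\int\Phi\,(\ell-1)\,dG$. Since $\int\ell\,dG=1$, the integral is the covariance of two nondecreasing functions, and is nonnegative.

(b) By (2.5), $B^{\Phi_x}\le U^{\Phi_x}\le A^{\Phi_x}$ for every $x$. Consequently

$$A^\Phi(t,z)\ge\int B^{\Phi_x}(t,z[\ell(x)])\,G(dx)=\iint U^{\Phi_{xy}}(\ell(y)t,z[\ell(x)])\,G(dx)G(dy),$$

$$B^\Phi(t,z)\le\int A^{\Phi_y}(\ell(y)t,z)\,G(dy)=\iint U^{\Phi_{yx}}(\ell(y)t,z[\ell(x)])\,G(dx)G(dy).$$

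Subtract, and pair $(x,y)$ with $(y,x)$. The diagonal contributes zero. Each pair with $x>y$ contributes the left side of (2.6) minus the right side. □

To verify (2.6), we order the states. Write $(t,z)\succeq(t',z')$ if $t\le t'$ and $z\ge z'$ coordinatewise, and call a function *monotone* if it is nondecreasing in this order. The set $\{t\le z_1\}$ is closed upwards. Since sorting preserves coordinatewise inequalities, we also have

$$z\ge z',\quad h\ge h'\quad\Longrightarrow\quad z[h]\ge z'[h'].\tag{2.7}$$

**Proposition 2.1.** *In both the Feldman model and the weighted model, $\pi$ maximizes*

$$\mathbb E[\phi_1(T_1)\phi_2(T_2)\cdots\phi_n(T_n)]$$

*for every $n$ and all bounded, nonnegative, nondecreasing $\phi_1,\ldots,\phi_n$. In particular, it maximizes (1.1) for every sequence of targets.*

*Proof.* Consider first the weighted model. Let $\mathcal C$ consist of the nonnegative constants and the functions $\Phi(\mathbf x)=\prod_{k=1}^n\phi_k(x_1+\cdots+x_k)$ with $\phi_k$ as stated. This class is hereditary. We prove by induction on $n$ that

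1. $A^\Phi\ge B^\Phi$, if $n\ge1$;
2. $U^\Phi$ is monotone.

For $n=0$, assertion 2 holds because $\zeta$ is monotone. For $n=1$, assertion 1 is Lemma 2.3(a). For $n\ge2$ and $x>y$,

$$\Psi=\Phi_{xy}-\Phi_{yx}=\big(\phi_1(x)-\phi_1(y)\big)\,\phi_2(x+y)\prod_{k=3}^n\phi_k(x+y+x_3+\cdots+x_k).$$

This is again a member of $\mathcal C$, with $n-2$ arguments, so $U^\Psi$ is monotone. Since $\ell(x)\ge\ell(y)$, (2.7) gives $(\ell(y)t,z[\ell(x)])\succeq(\ell(x)t,z[\ell(y)])$. Thus (2.6) holds, and Lemma 2.3(b) yields assertion 1.

For assertion 2, let $n\ge1$. The functions $A^\Phi$ and $B^\Phi$ are monotone, by (2.7) and the induction hypothesis. Let $s\succeq s'$. If $s'$ lies in $\{t\le z_1\}$, then so does $s$, and

$$U^\Phi(s)=A^\Phi(s)\ge A^\Phi(s')=U^\Phi(s').$$

Otherwise, assertion 1 and (2.5) give

$$U^\Phi(s)\ge B^\Phi(s)\ge B^\Phi(s')=U^\Phi(s').$$

This completes the induction, and Lemma 2.2 proves the result for the weighted model.

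Every Feldman model is a limit of ones with $v>0$ and all $q_i>0$, so Lemma 2.1(ii) covers the remaining cases. Finally, (1.1) follows by taking indicator functions and letting $n\to\infty$. □

It follows that, for every boundary $(k_n)$, the policy $\pi$ stochastically maximizes the ruin time $\inf\{n:T_n<k_n\}$. By shifting the boundary, we see that it also stochastically minimizes the largest shortfall $\max_{r\le n}(k_r-T_r)$.

## 3. Staying ahead of every other policy

Call a policy $\sigma^*$ *dominant* if, for every policy $\sigma$, the laws of $(T_n)$ under $\sigma^*$ and under $\sigma$ have a coupling in which

$$T_n^{\sigma^*}\ge T_n^\sigma\quad\text{for all }n,\text{ almost surely}.$$

These laws are averaged over the prior, so the coupling need not give the two players the same good arms. A dominant policy maximizes the expectation of every bounded nondecreasing functional of the path.

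We use the following form of Strassen's theorem, from Kamae, Krengel and O'Brien [6]. Two real random sequences $Y$ and $Y'$ can be coupled with $Y_n\ge Y_n'$ for all $n$ if and only if $\mathbb E f(Y_1,\ldots,Y_n)\ge\mathbb E f(Y'_1,\ldots,Y'_n)$ for all $n$ and all bounded, Borel, coordinatewise nondecreasing $f$.

### 3.1. A sufficient condition

Say that $\ell$ is *skip-free* if either

- all its values lie in $\{\rho,1,\rho^{-1},\rho^{-2},\ldots\}$ for some $\rho\in(0,1)$; or
- it takes just two values, one of which is $\rho=0$ and the other greater than $1$.

**Lemma 3.1.** *If $\ell$ is skip-free, then (2.6) holds for all $x>y$, all states, and every bounded Borel $\Psi\ge0$.*

*Proof.* We first simplify the composition in (2.4). Multiplying the weight of the selected arm by $h\ge1$ leaves that arm selected. Hence

$$M_{h'}M_h=M_{hh'},\qquad h\ge1,\ h'\ge0.$$

Let $\Lambda=\{1,\rho^{-1},\rho^{-2},\ldots\}$ if $\rho>0$, and $\Lambda=[1,\infty)$ if $\rho=0$. The product of an element of $\Lambda$ and a value of $\ell$ lies in $\Lambda\cup\{\rho\}$. Since $M_1$ is the identity, induction on $n$ shows that

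$$M_{\ell(x_n)}\cdots M_{\ell(x_1)}=M_hM_\rho^{\,r}$$

for some $h\in\Lambda$ and integer $r\ge0$. These depend on $x_1,\ldots,x_n$ but not on the state.

Put $a=\ell(x)$ and $b=\ell(y)$. We may assume that $a>b$. By (2.4), it suffices to prove that

$$\zeta\big(M_hM_\rho^{\,r}(bt,z[a])\big)\ge\zeta\big(M_hM_\rho^{\,r}(at,z[b])\big),\qquad h\ge1,\ r\ge0.\tag{3.1}$$

There is an integer $e\ge1$ such that $b=a\rho^e$ and $a\rho^k\ge1$ for $0\le k<e$. (If $\rho=0$, take $e=1$ and read $\rho^0$ as $1$.) Define

$$z^{(0)}=z[a],\qquad z^{(k+1)}=z^{(k)}[\rho],\qquad s(k,l)=(a\rho^lt,\ z^{(k)}).$$

The entry $a\rho^kz_1$ remains largest while $k<e$, so $z^{(e)}=z[b]$. The two starting states in (3.1) are therefore $s(0,e)$ and $s(e,0)$.

On these states, $M_\rho$ acts as a deterministic walk on the pairs $(k,l)$. The walk steps to $(k+1,l)$ if $a\rho^lt\le z^{(k)}_1$, and to $(k,l+1)$ otherwise. Run it for $r$ steps from $(0,e)$ and from $(e,0)$, arriving at $(k,l)$ and $(k',l')$ respectively. The two walks always have the same coordinate sum. The gap between their first coordinates changes by at most one per step, and once it is zero the walks coincide. So $k\le k'$ and $l\ge l'$. Since $\rho<1$, it follows that $s(k,l)\succeq s(k',l')$.

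It remains to check that $s\succeq s'$ and $h\ge1$ imply $\zeta(M_hs)\ge\zeta(M_hs')$. If $s'$ lies in $\{t\le z_1\}$, then so does $s$, and (2.7) applies. Otherwise, $\zeta(M_hs')=\zeta(s')\le\zeta(s)\le\zeta(M_hs)$. This proves (3.1). □

**Proposition 3.1.** *In the weighted model with skip-free $\ell$, the policy $\pi$ is dominant.*

*Proof.* Let $\mathcal C$ consist of the constants and the functions $\Phi(\mathbf x)=f(x_1,x_1+x_2,\ldots,x_1+\cdots+x_n)$, with $f$ bounded, Borel and nondecreasing. This class is hereditary. If $x>y$, then $\Phi_{xy}-\Phi_{yx}\ge0$, because only the first partial sum differs. Lemmas 3.1 and 2.3 therefore give $A^\Phi\ge B^\Phi$, by induction on $n$. By Lemma 2.2, $\pi$ maximizes $\mathbb E f(T_1,\ldots,T_n)$ for every such $f$, and Strassen's theorem supplies the coupling. □

### 3.2. The exact condition for Bernoulli arms

**Proposition 3.2.** *Fix $m\ge2$ and $\alpha\ne\beta$ in the Feldman model. If (1.2) holds, then $\pi$ is dominant for every prior. If (1.2) fails, then there are a prior and an $n$ for which $\pi$ does not maximize*

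$$\mathbb P(T_1\ge1\text{ or }T_n\ge2),\tag{3.2}$$

*and for that prior no policy is dominant.*

*Proof.* Suppose that (1.2) holds and $v>0$. Then $\ell$ is skip-free with $\rho=(1-u)/(1-v)$, since either $\rho=0$ or $\ell(1)=\rho^{-d}$. Proposition 3.1 applies when all $q_i>0$. By Lemma 2.1(ii) and Strassen's theorem, dominance of $\pi$ is preserved under limits of the parameters, so it holds for all priors.

The case $v=0$ is also a limit. If $u=1$, let $v\downarrow0$. If $u<1$, take $d$ so large that $1/(d+1)<u$. The function $p(1-p)^d$ rises from zero to its maximum as $p$ runs over $[0,1/(d+1)]$. So there is $v_d\in(0,1/(d+1)]$ with $v_d(1-v_d)^d=u(1-u)^d$, and $v_d\to0$.

Now suppose that (1.2) fails. Then $0<v<u<1$, and $u/v=\rho^{-d}$, where $\rho=(1-u)/(1-v)$ and $d>0$ is not an integer. Write $w_i=\rho^{-\xi_i}$ and call $\xi_i$ the *level* of arm $i$. A win raises the level by $d$ and a loss lowers it by $1$. Choose the prior with

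$$\xi_1=\lceil d\rceil-d\in(0,1),\qquad\xi_2=\cdots=\xi_m=0,$$

and choose $n>d+m+2$ such that $m$ divides $n-1-\lceil d\rceil$. Let $\pi$ pull the lowest-numbered arm of highest level. Let $\sigma$ pull arm 2 first and use the rule of $\pi$ afterwards. The event in (3.2) is the disjoint union of $\{T_n\ge2\}$ and the outcome $(1,0,\ldots,0)$. We treat these in turn.

First, we claim that $\mathbb P_\pi(T_n\ge2)=\mathbb P_\sigma(T_n\ge2)$. Give both policies the same list of successive outcomes for each arm. Let $\nu_i\in\{1,2,\ldots,\infty\}$ be the number of pulls of arm $i$ after which its level is first negative, and put $\nu=\sum_i\nu_i$. Neither policy pulls an arm of negative level while some level is nonnegative. So, up to time $\nu$, all levels are at least $-1$. If $\nu<\infty$, then at time $\nu$ both policies have pulled each arm $i$ exactly $\nu_i$ times, and they agree from then on.

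If either policy has $T_n\le1$, its levels at time $n$ sum to less than $1+d-(n-1)<-m$. Then $\nu<n$, so the two values of $T_n$ are equal. The claim follows.

Second, by (2.3), the outcome $(1,0,\ldots,0)$ has probability $v(1-v)^{n-1}Z(w')/Z(w)$, where $w'$ is the final weight vector. Under both policies, the average of the final levels is the integer $(\lceil d\rceil-n+1)/m$. So $\prod_iw_i'$ is the same for both.

Under $\pi$, the levels after the first game are $(\lceil d\rceil,0,\ldots,0)$, and the final levels are all equal. Under $\sigma$, arm 1 never wins, so its final level is not an integer and the final levels are not all equal. Now $Z(w')$ is either $\sum_iw_i'$ or $(\prod_iw_i')\sum_i1/w_i'$. By the arithmetic–geometric mean inequality, it is strictly larger under $\sigma$. Thus $\sigma$ gives (3.2) a strictly larger value than $\pi$ does.

Finally, a dominant policy would maximize all the probabilities $\mathbb P(T_1\ge k_1,\ldots,T_n\ge k_n)$. By Proposition 2.1, it would give them the same values as $\pi$. These values determine the law of $(T_1,\ldots,T_n)$, so that policy would also be beaten by $\sigma$ in (3.2), a contradiction. □

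For a small example, take $m=2$, $\alpha=6/7$, $\beta=3/7$ and $q_1=2/3$, so that $d=1/2$. The probabilities of the four-game outcomes with at most one win, multiplied by $7^4$, are as follows.

| | 0000 | 1000 | 0100 | 0010 | 0001 |
|---|---|---|---|---|---|
| $\pi$ | 16 | 32 | 40 | 32 | 40 |
| $\sigma$ | 16 | 40 | 32 | 32 | 40 |

A player who must win either the first game or two of the first four thus fails with probability $128/2401$ under $\pi$, and with probability $120/2401$ under $\sigma$.

Reaching a goal before ruin is a nondecreasing function of the path. So $\pi$ solves the problem of Berry and Fristedt [5] for any number of arms whenever (1.2) holds. Their two-armed cases correspond to $v=0$ and to $d=1$.

## 4. The case of Poisson arms

Suppose now that a good arm produces wins at rate $\lambda$ and a bad arm at rate $\mu$, where $\lambda>\mu>0$. The player divides a unit rate of effort among the arms. The prior is (2.1), with all $w_i>0$. As reported in [3], Presman and Sonin [7] proved a continuous-time version of the single-time statement for two arms.

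We describe policies as time changes, following Mandelbaum [8]. The two devices in the proof below, approximation by lattice paths and uniqueness of the rule that follows the leader, also come from that theory. Given $S$, let $N_1,\ldots,N_m$ be independent right-continuous Poisson processes with the appropriate rates. For $s\in[0,\infty)^m$, let $\mathcal F_s$ be generated by the paths of the $N_i$ on $[0,s_i]$ and by an independent randomization. A *policy* is a coordinatewise nondecreasing process $\tau(t)\in[0,\infty)^m$ such that

$$\sum_i\tau_i(t)=t,\qquad\{\tau(t)\le s\}\in\mathcal F_s\quad\text{for all }t\text{ and }s.$$

Such a process is continuous. Its number of wins by time $t$ is $T(t)=\sum_iN_i(\tau_i(t))$. After arm $i$ has received effort $r$, the logarithm of its weight is

$$\xi_i(r)=\log w_i+N_i(r)\log(\lambda/\mu)-(\lambda-\mu)r.$$

The myopic policy $\pi$ shares its effort equally among the arms for which $\xi_i(\tau_i(t))$ is largest.

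**Proposition 4.1.** *For all $m$, all $\lambda>\mu>0$, and every policy $\sigma$, the win processes under $\pi$ and $\sigma$ can be coupled so that, almost surely, $T^\pi(t)\ge T^\sigma(t)$ for all $t\ge0$.*

*Proof.* For an integer $d\ge1$, put

$$\varepsilon=\frac{\log(\lambda/\mu)}{d(\lambda-\mu)},\qquad\rho=e^{-(\lambda-\mu)\varepsilon}.$$

Consider the discrete bandit in which a pull of arm $i$ reads the next stretch of $N_i$ of length $\varepsilon$, the reward being the number of points in it. Here $\ell(x)=\rho^{1-dx}$ for $x=0,1,\ldots$, which is skip-free. So a greedy policy $\pi_d$ for this bandit is dominant, by Proposition 3.1. Given the counts, the positions of the points are uniform whatever $S$ is. A discrete policy that looks at these positions is therefore just a randomized policy.

*Step 1: approximating $\sigma$.* Let $\tau$ be the time change of $\sigma$. We define a discrete policy $\sigma_d$. When it has read the lengths $s=(s_1,\ldots,s_m)$, let $t_s=\max\{t:\tau(t)\le s\}$. The vector $\tau(t_s)$ is $\mathcal F_s$-measurable, being the supremum over rational $t$ of $\tau(t)\mathbf 1\{\tau(t)\le s\}$. By continuity, $\tau_i(t_s)=s_i$ for some $i$, and $\sigma_d$ pulls the first such arm.

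This rule preserves the inequalities $s_i\le\tau_i(t_s)+\varepsilon$. Summing them shows that $t_s\ge(n-m)\varepsilon$ after $n$ pulls. With $n(t)=\lceil t/\varepsilon\rceil+m$, we obtain

$$T^\sigma(t)\le T^{\sigma_d}_{n(t)}.\tag{4.1}$$

*Step 2: convergence of $\pi_d$.* Let $\underline\xi_i(r)=\inf_{r'\le r}\xi_i(r')$. Call $s\in[0,\infty)^m$ *balanced* if, for all $i\ne j$,

$$\underline\xi_i(r)\ge\underline\xi_j(r')\qquad\text{whenever }0\le r<s_i\text{ and }r'>s_j.$$

Replacing $\underline\xi_i(r)$ by $\xi_i(r)$ gives an equivalent condition. The vector $\tau^\pi(t)$ is balanced, because $\pi$ moves arm $i$ on from position $r$ only when $\xi_i(r)$ is the largest current log-weight.

Fix $t$, and let $s^d$ be the vector of lengths read by $\pi_d$ in $n(t)$ games. Any subsequential limit $s$ of $s^d$ has coordinate sum $t$. It is also balanced. Indeed, let $r<s_i$ and $r'>s_j$. Far enough along the subsequence, $\pi_d$ pulled arm $i$ from position $\varepsilon\lceil r/\varepsilon\rceil$ while arm $j$ was at a position below $r'$. Thus $\xi_i(\varepsilon\lceil r/\varepsilon\rceil)\ge\underline\xi_j(r')$, and right-continuity gives $\xi_i(r)\ge\underline\xi_j(r')$.

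Almost surely, no two distinct balanced vectors $s,s'$ have the same sum. For otherwise, choose $i$ and $j$ with $s_i<s'_i$ and $s'_j<s_j$. The two balance conditions give $\underline\xi_i(r)=\underline\xi_j(r')$ for all $r\in(s_i,s_i')$ and $r'\in(s_j',s_j)$. So both running infima are constant on an interval, with the same value. Each $\xi_i$ decreases strictly between its upward jumps, so such a value is a left limit of $\xi_i$ at a jump, and likewise of $\xi_j$. Given $S$, these countably many left limits have continuous laws, and those of different arms are independent. A coincidence therefore has probability zero.

Hence $s^d\to\tau^\pi(t)$ almost surely. Since the $N_i$ are nondecreasing, right-continuous and integer-valued, almost surely

$$T^{\pi_d}_{n(t)}\le T^\pi(t)\qquad\text{for all large }d.\tag{4.2}$$

*Step 3: the coupling.* Let $f$ be bounded and nondecreasing, and fix times $t_1,\ldots,t_k$. By (4.1) and the dominance of $\pi_d$,

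$$\mathbb Ef\big(T^\sigma(t_1),\ldots,T^\sigma(t_k)\big)\le\mathbb Ef\big(T^{\pi_d}_{n(t_1)},\ldots,T^{\pi_d}_{n(t_k)}\big).$$

By (4.2) and Fatou's lemma, the upper limit of the right side is at most $\mathbb Ef(T^\pi(t_1),\ldots,T^\pi(t_k))$. Strassen's theorem now gives an ordered coupling at all rational times. Right-continuity extends it to all times. □

## 5. Final remarks

Propositions 2.1 and 3.2 separate two kinds of requirement. The myopic policy is always best when *all* of several targets must be met. When it is enough to meet *one* of two targets, it is best for all priors and targets only under (1.2). The obstruction is overshoot. If $d$ is not an integer, the level at which an arm first drops below its starting level depends on how many wins it has had. In continuous time the levels fall continuously, and the obstruction disappears.

For two arms and a single target, it is enough that the good reward law be stochastically larger than the bad one [4]. For two targets this is no longer so, and the likelihood ratio order in Proposition 2.1 cannot be weakened to the usual stochastic order. Suppose that one of two arms is good, and that it is arm 1 with probability $2/3$. Let the bad arm pay $0$ or $2$ with equal probabilities, and let the good arm pay $1,2,3$ with probabilities $\frac12,\frac14,\frac14$. The good law is stochastically larger. However, $\mathbb P(T_1\ge2,\ T_2\ge3)$ equals $10/24$ under $\pi$, and $11/24$ if arm 2 is pulled first and arm 1 second.

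When (1.2) fails, we do not know whether a bounded head start suffices, that is, whether there is a constant $c$ such that $\pi$ can always be coupled with $\sigma$ so that $T_n^\pi+c\ge T_n^\sigma$ for all $n$.
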